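# Provably Auditing Ordinary Least Squares in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of an Ordinary Least Squares coefficient is the least amount of data that must be dropped to bring it to zero. Moitra and Rohatgi showed how to approximate this quantity without trusting the linear model, in time exponential in the number of covariates. For general regressions, the known polynomial-time auditors are provably tight only when the linear model is correct and a vanishing fraction of the data is dropped.

We give a polynomial-time approximation scheme for stability in high dimensions. It applies to polynomially large samples whose controls are subgaussian, log-concave, or a mixture of such distributions. Subject to anti-concentration, the treatment and response may be chosen by an adversary who has seen the controls. The algorithm returns upper and lower bounds that are valid on every dataset, and under these assumptions they agree up to $\epsilon n$. A moment condition on the covariates improves the guarantee to a factor of $1+\epsilon$. We also show that anti-concentration alone leaves the problem NP-hard, and that a fully polynomial scheme is unlikely even for Gaussian controls.

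## 1 Introduction

Many empirical claims rest on the sign of one regression coefficient. An analyst regresses an outcome on a treatment and a list of controls by Ordinary Least Squares (OLS), and reports whether the treatment helps or hurts. The list of controls is often long, and the linear model is rarely exact. We would therefore like evidence of robustness that does not use the model and that can be computed when there are many controls.

### 1.1 Finite-sample stability with many controls

Broderick, Giordano and Meager [BGM20] proposed counting the samples that must be dropped to overturn a conclusion. Their influence heuristic can expose a fragile conclusion, but it cannot certify a stable one. Moitra and Rohatgi [MR22] gave algorithms that do both for arbitrarily misspecified data. With $n$ samples and $d$ covariates, their fastest algorithm has error $O(\epsilon n)$ and takes time $(\sqrt d/(\epsilon\delta^2))^d\,\mathrm{poly}(n)$, where $\delta$ measures anti-concentration.

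Later auditors run in polynomial time [FH23, RH25]. The strongest tightness guarantee, due to Rubinstein and Hopkins [RH25], assumes a correct linear model and at most $\tilde O(n/\sqrt d)$ deletions. In that regime the effect of deletion is nearly linear. Once a constant fraction of the data is dropped, the covariance can change by a constant factor and the problem is nonconvex. This leaves the following question. *Can stability be approximated to any fixed accuracy in time polynomial in both $n$ and $d$, with no model for the response?*

### 1.2 Formal problem statement

The input is a dataset $(X_i,y_i)_{i=1}^n$ with $X_i\in\mathbb R^d$ and $y_i\in\mathbb R$. The first covariate is the treatment. We use the fractional metric of [MR22].

**Definition 1.1.** A vector $w\in[0,1]^n$ is *nullifying* if some minimizer $\beta$ of $\sum_i w_i(\langle X_i,\beta\rangle-y_i)^2$ has $\beta_1=0$. We set
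$$\mathrm{Stability}(X,y)=\inf\{n-\|w\|_1: w\text{ is nullifying}\}.$$

We designate the first $r\ge1$ covariates as *unrestricted*, where $r$ is a constant. They include the treatment, and may include an intercept or a few indicators. The other $m=d-r$ covariates are the *main controls* $Z_i\in\mathbb R^m$. An invertible linear change of $Z$ does not affect stability, so we normalize $\mathbb E ZZ^T=I$. Unless a distribution is specified, $\mathbb E$, $\Pr$ and the norms $\|f\|_p=(\mathbb E|f|^p)^{1/p}$ for $p>1$ refer to a uniformly random index $i$.

### 1.3 Results

Our first assumption is a weakening of the strong anti-concentration of [MR22]. Let $\sigma$ be the root mean square of the OLS residuals.

**Assumption 1.** The data are *$(\theta,\delta)$-anti-concentrated* if $[X\ y]$ has full column rank and there are $\theta_1+\theta_2\le\theta$ such that, for all $\beta\in\mathbb R^d$,
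$$\Pr\big[|\langle X,\beta\rangle|<\delta\|\langle X,\beta\rangle\|_2\big]\le\theta_1,\qquad \Pr\big[|y-\langle X,\beta\rangle|<\delta\sigma\big]\le\theta_2 .$$

The *$(\epsilon,\delta)$-strong anti-concentration* of [MR22] asks that $\Pr[|g|<\delta\|g\|_2]\le\epsilon$ for every linear form $g$ in $(X,y)$. For full-rank data it implies Assumption 1 with $\theta=2\epsilon$. We do not require $\theta$ to be small, so binary treatments are allowed.

Our second assumption concerns only the main controls. It uses a tensor norm that is defined in Section 3 and is computable by semidefinite programming.

**Assumption 2.** The main controls are *$(K,q)$-tame* if $\|\mathbb E\,hZ^{\otimes j}\|_{\rm tame}\le j!\,K^j$ for all $1\le j\le q$ and all $h\in[-1,1]^n$.

**Theorem 1.2.** *Fix $\epsilon,\delta\in(0,1)$, $K\ge 1$ and $r\ge1$. There are constants $q,C$ and a randomized $(nd)^C$-time algorithm that returns numbers $S_-,S_+$ and a nullifying $w$ with $n-\|w\|_1=S_+$, such that:*

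1. *On every dataset, $S_-\le \mathrm{Stability}(X,y)\le S_+$ with probability at least $1-2^{-n}$.*
2. *If the data are $(\theta,\delta)$-anti-concentrated and the main controls are $(K,q)$-tame, then*
$$S_-\ge\min\{S_+,(1-\theta)n\}-\epsilon n .$$

For tame controls under $(\epsilon,\delta)$-strong anti-concentration, this gives $S_+-S_-\le3\epsilon n$. That is the accuracy of the net algorithm of [MR22], with polynomial in place of exponential dependence on $d$. The user does not have to believe either assumption, since the bounds remain valid when they fail.

An additive error says little about very fragile conclusions. One more condition makes it multiplicative.

**Theorem 1.3.** *Fix $\epsilon,\delta,K,r$. There are a constant $q$ and a randomized polynomial-time algorithm with the following guarantee. Suppose that Assumptions 1 and 2 hold, that $\|\langle X,\beta\rangle\|_8\le K\|\langle X,\beta\rangle\|_2$ for all $\beta$, and that $\mathrm{Stability}(X,y)\le(1-\theta-\epsilon)n$. Then with probability at least $1-2^{-n}$ the algorithm returns a nullifying $w$ with*
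$$n-\|w\|_1\le(1+\epsilon)\,\mathrm{Stability}(X,y).$$

**Which controls are tame?** Call a distribution *$K$-good* if its mean $\mu$ has length at most $K$ and it satisfies one of the following:

- it is $K$-subgaussian: $\mathbb E e^{\langle x,Z-\mu\rangle}\le e^{K^2|x|^2/2}$ for all $x$;
- it is $K$-Poincaré: $\mathrm{Var} f\le K^2\,\mathbb E|\nabla f|^2$ for all smooth $f$.

**Theorem 1.4.** *Let $P$ be any mixture of $K$-good distributions on $\mathbb R^m$ whose second moment matrix is the identity. For $q\ge 2$ and $n\ge C(K,q)\,m^q$, an i.i.d. sample of size $n$ from $P$ is $(O(K),q)$-tame with probability at least $0.99$.*

This covers all designs that are subgaussian after normalization, including the Gaussian mixtures of [MR22] and the covariates in the misspecified model of [AFN25]. Isotropic log-concave distributions are $O(1)$-Poincaré by the recently proved Kannan–Lovász–Simonovits conjecture [BKL26, BK26]. So the theorem also covers every mixture of log-concave distributions with weights bounded below, whatever their means and covariances. Auditing therefore takes polynomial time for $d$ as large as a fixed power of $n$.

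**Can the results be strengthened?** Some assumption beyond anti-concentration is needed, and the dependence on the accuracy parameters cannot be polynomial.

**Theorem 1.5.**

1. *There is $c>0$ such that for every $\epsilon>0$ there is $\delta>0$ for which approximating stability within $cn$, on $(\epsilon,\delta)$-strongly anti-concentrated data, is NP-hard under randomized reductions.*
2. *Under the sub-exponential Learning with Errors (LWE) assumption of [DKR23], no $\mathrm{poly}(n,d,1/\epsilon,1/\delta)$-time algorithm approximates stability within $3\epsilon n$ on such data. This holds even if the controls have the empirical distribution of an i.i.d. Gaussian sample whose size is an arbitrarily large polynomial in $d/(\epsilon\delta)$.*

**Extensions and limitations.** Theorem 1.2 extends to instrumental variables regression (Remark B.3). Our constants $q$ and $C$ come from a compactness argument and are very large. The results classify the complexity of auditing and do not provide a practical auditor. They also do not cover designs with many rare indicator columns.

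### 1.4 Organization

Section 2 discusses related work, Section 3 fixes notation, and Section 4 outlines the algorithm and states our main technical tool, Theorem 4.1. Appendix A proves that theorem. Appendices B through E prove Theorems 1.2 through 1.5.

## 2 Related work

**Finite-sample stability.** Moitra and Rohatgi [MR22] also gave an exact $n^{O(d^3)}$-time algorithm, and a conditional $n^{\Omega(d)}$ lower bound for exact computation. Their lower bound does not address approximation. We keep their plan of solving one linear program for each point in a net of normalized residual vectors. Our work goes into making the net small.

Freund and Hopkins [FH23] gave exact algorithms for special designs and a spectral lower bound on stability. The auditor of [RH25] is practical and needs far fewer samples than ours, in the regime described above. Azar, Feldman and Nadler [AFN25] bound the effect of deletions in misspecified subgaussian models, but do not compute it for a given dataset. Konrad and Kuschnig [KK26] find most influential sets exactly when the adjustment for controls is held fixed. We refit all coefficients.

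**Robust statistics and agnostic learning.** Sum-of-squares moment certificates exist for Poincaré [KS17] and subgaussian [DHPT24] distributions. They bound how far deletions can move a regression [KKM18, BP21], but such bounds need not be close to the truth on a given dataset. Low-degree moment tensors have been used for dimension reduction with arbitrary labels under Gaussian [DKKTZ21] and log-concave [DKM26] distributions. Those works minimize a scalar loss, whereas auditing must satisfy $d$ normal equations at once.

**Techniques.** Our net combines several known ideas:

- small nets for quadratic maps, as in Brandão and Harrow [BH15];
- matrix multiplicative weights [AK07];
- the fact that a Gaussian vector imitates a shifted one with inverse-polynomial probability, as in the dual Sudakov inequality and in [MSS16].

In Appendix D, the use of Appell tensors follows work on Poincaré measures such as [KS17, BK26]. The Gaussian coupling follows the idea of Hua, Song and Tudose [HST26], and the tensorization step is due to J. Liu, as presented by van Handel [vH25]. We include proofs of the forms we need.

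## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm. We often use Bessel's inequality: if $\mathbb E UU^T=I$, then $|\mathbb E fU|\le\|f\|_2$.

**Coordinates.** Assume that $[X\ y]$ has full column rank. Extend $Z$ to an orthonormal basis $U=(U^0,Z)$ for the span of the $d-1$ covariates other than the treatment. Let $\bar t$ and $\bar y$ be the residuals of the treatment and the response on $U$, scaled to unit norm. Put
$$\bar X=(\bar t,U),\qquad \rho_a=\langle a,(\bar y,U)\rangle\quad(a\in\mathbb R^d).$$
Up to scaling, the residual vectors of regressors with $\beta_1=0$ are the $\rho_a$ with $a_1\neq0$. The normal equations give
$$V^*:=1-\frac{\mathrm{Stability}(X,y)}n=\sup_{|a|=1,\ a_1\ne0}V(a),\qquad V(a):=\max_{w\in[0,1]^n}\{\mathbb Ew:\ \mathbb E\,w\rho_a\bar X=0\}. \tag{1}$$

**Tensors.** A tensor $S$ of order $j$ has $j$ slots. For $I\subseteq[j]$, the *flattening* $S_I$ is the matrix whose rows are indexed by the slots in $I$ and whose columns are indexed by the rest. Either side may be empty.

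**Definition 3.1.** A slot $s$ is *light* in $S$ if there is $I\not\ni s$ with $\|S_I\|_{\rm op}\le1$ and $\|S_{I\cup\{s\}}\|_{\rm op}\le1$.

A pair of slots is *light* if $S=\sum_kA_k\otimes R_k$, with the matrices $A_k$ occupying that pair, and
$$\sum_kA_kA_k^T\preceq I,\qquad\sum_kA_k^TA_k\preceq I,\qquad\sum_kR_k^TR_k\preceq I$$
for some common flattening of the $R_k$.

A tensor is *simple* if its slots can be partitioned into light slots and light pairs. The *tame norm* $\|T\|_{\rm tame}$ is the least total weight in a representation of $T$ as a nonnegative combination of simple tensors.

**Lemma 3.2.**

1. *For unit vectors $x_1,\dots,x_j$, we have $|T(x_1,\dots,x_j)|\le\|T\|_{\rm tame}\le\|T\|_F$.*
2. *Permuting slots, or applying a linear map of norm at most $1$ to a slot, does not increase the tame norm.*
3. *For fixed $j$, one can find in polynomial time a representation of $T$ by $O_j(1)$ simple tensors, with their witnesses, of total weight at most $2\|T\|_{\rm tame}$.*

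*Proof.* Suppose a pair is light and $x$ is a product of unit vectors in the other slots. Then $\sum_k\langle R_k,x\rangle^2\le1$, so for every matrix $D$,
$$|\langle S,D\otimes x\rangle|\le\Big(\sum_k\langle A_k,D\rangle^2\Big)^{1/2}. \tag{2}$$
The right side is at most $1$ when $D$ is a product of unit vectors. A flattening of norm at most $1$ gives the same bound. Also, if $\|S\|_F\le1$ then every slot is light. This proves (1). The operations in (2) preserve the conditions of Definition 3.1.

For (3), there are $O_j(1)$ ways to choose the partition and the flattenings. Fix one. A pair is light exactly when $S$ is the off-diagonal block of a positive semidefinite matrix whose diagonal blocks obey three linear matrix inequalities. That matrix is the sum of the outer squares of the vectors $(\mathrm{vec}A_k,\mathrm{vec}R_k)$. Hence the tame norm is the value of a semidefinite program of polynomial size. The error of an approximate solution can be absorbed using (1). ∎

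The semidefinite description also shows that the sums in Definition 3.1 may be replaced by expectations.

## 4 Overview of Algorithms

**Removing the inner optimization.** By duality, (1) is a max-min problem over two vectors in $\mathbb R^d$. After a small regularization, the optimal weights for a given $a$ are a continuous function of $\rho_a$ and of one more linear form $\langle u,\bar X\rangle$. It thus suffices to find $a$ and $u$ for which a scalar, $\mathbb Ew$, is large and a vector, $\mathbb E\,w\rho_a\bar X$, is short. Anti-concentration then lets us repair the normal equations exactly.

**A net of polynomial size.** No polynomial-size list can approximate every $a$, or every vector $\mathbb E\,w\rho_a\bar X$. We show that a short list can reproduce the *length* of that vector along with the scalars. Call $\varphi:[-1,1]^s\times\mathbb R^k\to\mathbb R$ *regular* if $|\varphi(0)|\le1$ and
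$$|\varphi(x)-\varphi(x')|\le(1+|x|+|x'|)^2|x-x'|.$$

**Theorem 4.1.** *Fix $K,k,s$ and $\eta>0$. There are a constant $q$ and a randomized polynomial-time algorithm that takes points $(\xi_i,Z_i)\in[-1,1]^s\times\mathbb R^m$ with $\mathbb EZZ^T=I$. It either correctly reports that $Z$ is not $(K,q)$-tame, or outputs a list $\mathcal N\subset\mathbb R^{m\times k}$.*

*In the second case, $\|\langle v,Z\rangle\|_4\le3K$ for all unit $v$. Moreover, for each $\Gamma$ with $\|\Gamma\|_F\le1$, with probability at least $1-2^{-n}$ some $\Gamma'\in\mathcal N$ satisfies, for all regular $\varphi$,*
$$\big|\mathbb E\varphi(\xi,\Gamma^TZ)-\mathbb E\varphi(\xi,\Gamma'^TZ)\big|\le\eta,\qquad \Big|\,|\mathbb E\varphi(\xi,\Gamma^TZ)Z|-|\mathbb E\varphi(\xi,\Gamma'^TZ)Z|\,\Big|\le\eta .$$

Polynomial approximation reduces this to a statement about moment tensors. A light slot sees a vector $v$ only through a seminorm whose Gaussian mean is $O(\sqrt{\log m})$. A light pair sees only quadratic measurements of $v$. We show that $O(\log m)$ guessed bits suffice to imitate $v$ in both respects. On each class of similar vectors the gradient is nearly affine, so its squared length is one more quadratic measurement. A second round of guessing matches it.

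**Why natural controls are tame.** Moments are sums of products of cumulants. Under a Poincaré inequality, cumulants have bounded flattenings. Second cumulants then give light pairs, and the others give light slots. A subgaussian vector need not satisfy a Poincaré inequality. However, after scaling it is the conditional mean of a Gaussian whose conditional laws do, and inverting this relation gives the same structure.

## Appendix A. Proof of Theorem 4.1

In this appendix, $C$ denotes constants that depend only on the fixed parameters, and never on $m$ or $n$.

### A.1 Imitating a vector

Let $M_1,\dots,M_m$ be matrices with $\sum_aM_aM_a^T\preceq I$ and $\sum_aM_a^TM_a\preceq I$, each with at most $(2m)^c$ rows and columns in total, for a constant $c$. Let $A_1,A_2,\dots$ be polynomially many symmetric $m\times m$ matrices with $\sum_kA_k^2\preceq I$. Define
$$N(x)=\Big\|\sum_ax_aM_a\Big\|_{\rm op},\qquad Q(D)=\Big(\sum_k\langle A_k,D\rangle^2\Big)^{1/2},$$
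$$\mathrm{dist}(v,v')=N(v-v')+Q(vv^T-v'v'^T).$$
By Cauchy–Schwarz, $N(x)\le|x|$ and $Q(D)$ is at most the trace norm of $D$. For a standard Gaussian $g$, the matrix Gaussian series bound [Tro15, Theorem 4.1.1] gives $\mathbb EN(g)\le\sqrt{2c\log(2m)}$.

**Lemma A.1.** *Fix $\eta\in(0,1)$. There is a polynomial-time sampler, which does not know $v$, such that for every $|v|\le1$ its output satisfies $|v'|\le6$ and $\mathrm{dist}(v,v')\le33\eta$ with probability at least $(2m)^{-C}$.*

*Proof.* We describe a procedure that branches on cases depending on $v$. The sampler chooses each branch uniformly at random and aborts if it exceeds the step bounds below. There are $O(\log 2m)$ branchings, so guessing them costs a factor $(2m)^{-C}$ in probability.

The procedure keeps a vector $u$, initially $0$. Write $x=v-u$ and $s=\eta^2/4$. Call $\ell$ a *good direction* if $|\ell|\le1$ and $\langle\ell,x\rangle\ge s$. Replacing $u$ by $u+s\ell$ then lowers $|x|^2$ by at least $s^2$. So there are at most $s^{-2}$ such updates, and $|x|\le1$ and $|u|\le2$ throughout. It suffices to show that, from any such $u$, we obtain a good direction or a correct output with probability at least $(2m)^{-C}$.

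Define the seminorm
$$N_u(z)=\max\Big\{N(z),\ \tfrac12\Big(\sum_k\langle A_ku,z\rangle^2\Big)^{1/2}\Big\}.$$
Since $\sum_k|A_ku|^2\le4$, we have $N_u(z)\le|z|$ and $\mathbb EN_u(g)\le L:=1+\sqrt{2c\log(2m)}$. Also $Q(uz^T+zu^T)\le4N_u(z)$.

*Case 1: $|x|\le\eta$.* Output $u$. Then $\mathrm{dist}(v,u)\le6\eta$.

*Case 2: $N_u(x)>\eta$.* Put $\tau=\eta/(8L)$ and draw $z\sim\mathcal N(0,\tau^2I)$. Let $\ell$ be a subgradient of $N_u$ at $z$, so $\langle\ell,z\rangle=N_u(z)$ and $|\langle\ell,\cdot\rangle|\le N_u(\cdot)$. On the event $N_u(z-x)\le\eta/4$,
$$\langle\ell,x\rangle\ge N_u(z)-\eta/4\ge\eta/2,$$
so $\ell$ is good. Under $\mathcal N(x,\tau^2I)$ this event has probability at least $1/2$, by Markov's inequality. The likelihood ratio of the two Gaussians has second moment $e^{|x|^2/\tau^2}$. By Cauchy–Schwarz, the true probability is at least $\frac14e^{-1/\tau^2}\ge(2m)^{-C}$.

*Case 3: $|x|>\eta$ and $N_u(x)\le\eta$.* Let $D=xx^T/|x|^2$ and $\lambda=\eta^2/64$. Keep a symmetric matrix $H$, initially $0$, and put $\Sigma=e^H/\mathrm{tr}\,e^H$. Call a symmetric $Y$ a *good test* if $\|Y\|_{\rm op}\le1$ and $\langle Y,D-\Sigma\rangle\ge\lambda$. On finding one, add $\lambda Y/2$ to $H$.

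The potential $\log\mathrm{tr}\,e^H-\langle H,D\rangle$ is nonnegative and starts at $\log m$. By the Golden–Thompson inequality, a good test changes it by at most
$$\log\mathrm{tr}(\Sigma e^{\lambda Y/2})-\tfrac\lambda2\langle Y,D\rangle\le\tfrac\lambda2\langle Y,\Sigma-D\rangle+\tfrac{\lambda^2}4\le-\tfrac{\lambda^2}4 .$$
So there are at most $4\lambda^{-2}\log m$ good tests.

Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\eta^2/L^2$. Its rank is at most $L^2/\eta^2$. At each step, one of the following applies.

(a) *$Q(D-\Sigma)>\eta$.* Let $A=\sum_k\pm A_k$ with independent uniform signs. Khintchine's inequality gives $\mathbb E|\langle A,D-\Sigma\rangle|\ge\eta/2$. Form $\bar A$ by clipping the eigenvalues of $A$ to $[-8/\eta,8/\eta]$. Since $\pm(A-\bar A)\preceq\eta A^2/8$ and $\mathbb EA^2\preceq I$, we have $\mathbb E|\langle A-\bar A,D-\Sigma\rangle|\le\eta/4$.

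Put $Y=\eta\bar A/8$. The variable $\langle Y,D-\Sigma\rangle$ is symmetric, is bounded by $2$, and has mean absolute value at least $2\lambda$. So $Y$ is a good test with probability at least $\lambda/4$.

(b) *$\langle P,D\rangle\ge\eta$.* Then $|Px|\ge\eta^{3/2}$. A uniform unit vector $\ell$ in the range of $P$ is within distance $1$ of $Px/|Px|$ with probability at least $3^{-\mathrm{rank}P}\ge(2m)^{-C}$. In that event $\langle\ell,x\rangle\ge|Px|/2$, so $\ell$ is a good direction.

(c) *$\langle P,D\rangle<\eta$ and $\langle P,\Sigma\rangle>2\eta$.* Then $-P$ is a good test.

(d) *$Q(D-\Sigma)\le\eta$ and $\langle P,\Sigma\rangle\le2\eta$.* Draw $t$ uniformly from $[0,1]$. With probability at least $\eta$ it is within $\eta$ of $|x|^2$. Then $\Sigma'=t(\Sigma-P\Sigma)$ satisfies $Q(xx^T-\Sigma')\le4\eta$ and $\Sigma'\preceq(\eta/L)^2I$. Draw $\zeta\sim\mathcal N(0,\Sigma')$ and output $v'=u+\zeta$.

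Jensen's inequality gives $\mathbb EN_u(\zeta)\le\eta$. We also have $\mathbb E|\zeta|^2\le1$ and
$$\mathbb E\,Q(\zeta\zeta^T-\Sigma')^2=2\sum_k\mathrm{tr}(A_k\Sigma'A_k\Sigma')\le2\eta^2 .$$
So with probability at least $1/2$, we have $N_u(\zeta)\le4\eta$, $|\zeta|\le4$ and $Q(\zeta\zeta^T-\Sigma')\le4\eta$. Then $|v'|\le6$ and $N_u(x-\zeta)\le5\eta$. Finally,
$$vv^T-v'v'^T=u(x-\zeta)^T+(x-\zeta)u^T+xx^T-\zeta\zeta^T,$$
so $\mathrm{dist}(v,v')\le5\eta+20\eta+8\eta$.

Steps (a) and (c) succeed with constant probability and occur $O(\log m)$ times. After them, (b) or (d) applies. ∎

### A.2 Preserving inner products of gradients

For a tensor $T_a$ of order at least $1$, let $g_a(v)$ be the vector obtained by inserting $v$ into every slot except the last.

**Lemma A.2.** *Fix $\eta>0$. Given a constant number of tensors $T_a$ of constant order and bounded tame norm, there is a polynomial-time sampler such that for every $|v|\le1$, with probability at least $(2m)^{-C}$, its output has $|v'|\le6$ and*
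$$|\langle g_a(v),g_b(v)\rangle-\langle g_a(v'),g_b(v')\rangle|\le\eta\qquad\text{for all }a,b.$$

*Proof.* Decompose each $T_a$ by Lemma 3.2. For each light slot of each simple tensor $S$ that occurs, insert the basis vectors into that slot and flatten along the witness $I$. The two norm bounds in Definition 3.1 are exactly the two conditions on the matrices defining $N$. Let $N$ be defined by the direct sum of these families.

For each light pair, take the symmetric parts of its matrices $A_k$. The square of the symmetric part of $A$ is at most $(AA^T+A^TA)/2$. So these matrices together, divided by a constant, define a valid $Q$.

All vectors below have length at most $6$. Replacing $x$ by $x'$ in one light slot changes the value of $S$ by at most $CN(x-x')$. By (2), doing so in one light pair changes it by at most $CQ(xx^T-x'x'^T)$.

If the last slot of $S$ is a singleton in its partition, then $S(x,\dots,x,\cdot)$ is therefore $C$-Lipschitz with respect to dist. Otherwise it equals $B(x)x$, where the matrix $B(x)$ is obtained by inserting $x$ into all slots outside the pair containing the last slot. This matrix is $C$-Lipschitz in operator norm. Summing over $S$,
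$$g_a(x)=c_a(x)+B_a(x)\,x,$$
where $c_a$ and $B_a$ are computable, bounded by $C$, and $C$-Lipschitz with respect to dist.

Run Lemma A.1 with a small accuracy $\eta'$ to obtain $v_1$, and form the quadratic polynomials
$$f_{ab}(x)=\langle c_a(v_1)+B_a(v_1)x,\ c_b(v_1)+B_b(v_1)x\rangle .$$
Append their linear parts to $N$ and their quadratic parts to $Q$, rescaling by constants. The resulting distance $\mathrm{dist}'$ satisfies $\mathrm{dist}\le C\,\mathrm{dist}'$ and $|f_{ab}(x)-f_{ab}(x')|\le C\,\mathrm{dist}'(x,x')$. Run Lemma A.1 again, with $\mathrm{dist}'$, to obtain $v'$.

If both runs succeed, then $v$ and $v'$ are within $C\eta'$ of $v_1$ in dist. Each step of the chain
$$\langle g_a(v),g_b(v)\rangle\approx f_{ab}(v)\approx f_{ab}(v')\approx\langle g_a(v'),g_b(v')\rangle$$
then has error at most $C\eta'$. ∎

### A.3 From polynomials to regular functions

Let $c=1/(24kK)$ and $\eta'=\eta/12$. The functions $p(\xi,z)e^{-c|z|}$, with $p$ a polynomial, are dense in $C_0([-1,1]^s\times\mathbb R^k)$. Indeed, suppose a finite signed measure $\nu$ annihilates them. The Fourier transform of $e^{-c|z|}\nu$ is analytic in a strip, and all its derivatives vanish at $0$. Hence $\nu=0$.

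By Arzelà–Ascoli, the functions $\varphi e^{-c|z|}$ with $\varphi$ regular form a totally bounded set. So there is a finite set $\mathcal P$ of polynomials, of degree at most some $D\ge3$, such that every regular $\varphi$ has a $p\in\mathcal P$ with $|\varphi-p|\le\eta'e^{c|z|}$.

For a large enough constant $q>2D$, all these pairs satisfy
$$|\varphi-p|^2\le4\eta'^2\sum_{j\le q,\ j\text{ even}}\frac{(2c|z|)^j}{j!}. \tag{3}$$
Outside a fixed ball, this follows from $|\varphi-p|\le C(1+|z|)^D$ and the term $j=2D+2$. On the ball, the sum converges uniformly to $\cosh(2c|z|)\ge e^{2c|z|}/2$.

The algorithm applies Lemma 3.2 to $\mathbb E\,\xi^\alpha Z^{\otimes j}$ for each monomial $\xi^\alpha$ of degree at most $D$ and each $1\le j\le q$. If a total weight exceeds $2\,j!K^j$, it reports that $Z$ is not tame. Otherwise $\mathbb E\langle v,Z\rangle^j\le2\,j!K^j$ for unit $v$ and $j\le q$, which gives the fourth moment claim.

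For $z=\Gamma^TZ$ with $\|\Gamma\|_F\le6$, the sum in (3) then has mean at most $2$, so $\|\varphi-p\|_2\le3\eta'$. By Bessel's inequality, it suffices to prove the two conclusions for $p\in\mathcal P$ with error $\eta/2$.

View $\Gamma$ as a vector $v\in\mathbb R^{km}$. Each vector $\mathbb E\,\xi^\alpha z^\beta Z$ has the form $g_a(v)$, where $T_a$ is one of the tested tensors with each slot embedded in a suitable block of $\mathbb R^{km}$. Each scalar $\mathbb E\,\xi^\alpha z^\beta$ is either independent of $v$ or has the form $\langle g_a(v),v\rangle$. Finally, $v=g_0(v)$ for the identity matrix $T_0$, which is simple.

Thus $\mathbb Ep$ and $|\mathbb EpZ|^2$ are affine functions, with bounded coefficients, of the inner products in Lemma A.2. Let $\mathcal N$ consist of $n(2km)^C$ independent outputs of that sampler, run with small enough accuracy. ∎

## Appendix B. Proof of Theorem 1.2

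We prove the theorem with $2\epsilon$ in place of $\epsilon$. If $[X\ y]$ is rank-deficient, or if Theorem 4.1 reports a failure of tameness, the algorithm returns $S_-=0$, $S_+=n$ and $w=0$. Assume from now on that neither happens.

Let $R=24/(\epsilon^2\delta^4)$ and define the penalized value
$$V_R(a)=\max_{w\in[0,1]^n}\big(\mathbb Ew-R\,|\mathbb E\,w\rho_a\bar X|\big).$$
It is computable by convex programming, is at least $V(a)$, and is $R$-Lipschitz in $a$. The first lemma does not use anti-concentration.

**Lemma B.1.** *In polynomial time we can list a set $\mathcal A\subset\{a:\frac12\le|a|\le2\}$ such that $\max_{a\in\mathcal A}V_R(a)\ge V^*-\epsilon$ with probability at least $1-2^{-n}$.*

*Proof.* Fix a unit $a$ with $V(a)\ge V^*-\epsilon/4$. Choose $\gamma>0$ with $\gamma+R\sqrt{2\gamma}\le\epsilon/4$. Let $w\in[0,1]^n$ maximize the concave function
$$\mathbb E\big[w-\gamma w^2/2\big]-\frac1{2\gamma}|\mathbb E\,w\rho_a\bar X|^2 .$$
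The maximum is at least $V(a)-\gamma/2$ and at least $0$. Hence $\mathbb Ew\ge V(a)-\gamma/2$ and $|\mathbb E\,w\rho_a\bar X|\le\sqrt{2\gamma}$, and therefore
$$\mathbb Ew-R\,|\mathbb E\,w\rho_a\bar X|\ge V^*-\epsilon/2. \tag{4}$$
Put $u=\gamma^{-1}\mathbb E\,w\rho_a\bar X$, so that $|u|\le B:=\sqrt{2/\gamma}$. The optimality conditions say that
$$w=\mathrm{clip}_{[0,1]}\Big(\frac{1-\rho_a\langle u,\bar X\rangle}\gamma\Big)\quad\text{at every sample.} \tag{5}$$

Split $a=(a_0,a_Z)$ and $u=(u_0,u_Z)$, with $a_0,u_0\in\mathbb R^r$. Let $\omega=(\bar y,\bar t,U^0)$, and let $J$ be the set of samples with $|\omega|\le\Lambda$, for a constant $\Lambda$ chosen below. Then $\Pr[J^c]\le(r+1)/\Lambda^2$.

Apply Theorem 4.1 with $\xi=(1_J,1_J\omega/\Lambda)$ and the two-column matrix $\Gamma=\frac12(a_Z,u_Z/B)$. Write the matching element of $\mathcal N$ as $\frac12(a_Z',u_Z'/B)$. Set $a'=(a_0,a_Z')$ and $u'=(u_0,u_Z')$. Define $w'$ on $J$ by (5) with $a',u'$ in place of $a,u$, and let $w'=w$ on $J^c$.

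*Samples in $J$.* As functions of $(\xi,\Gamma^TZ)$, the quantities $1_Jw$, $1_Jw\rho_a$, $1_Jw\rho_a\omega_l$ and $\langle a_Z,Z\rangle^2$ are regular up to a factor $C=C(\gamma,\Lambda,r)$. So passing to the primed variables changes each of the following by at most $C\eta$:

- the mass $\mathbb E1_Jw$;
- the first $r$ coordinates of $\mathbb E1_Jw\rho_a\bar X$;
- the length of its last $m$ coordinates;
- the squared norm $|a_Z|^2$.

In particular, $|a'|\in[3/4,3/2]$ for small $\eta$.

*Samples outside $J$.* For unit $v$, Hölder's inequality gives
$$\|1_{J^c}\langle v,Z\rangle\|_2\le\nu:=3K\big((r+1)/\Lambda^2\big)^{1/4}.$$
So the first $r$ coordinates of $\mathbb E1_{J^c}w\rho_a\bar X$ move by at most $\nu|a_Z-a_Z'|\le3\nu$. The last $m$ coordinates have length at most $\nu$ before the change and at most $2\nu$ after it.

Altogether, the left side of (4) falls by at most $R(6\nu+C\eta)$. Choose $\Lambda$, and then $\eta$, to make this at most $\epsilon/4$. Then $V_R(a')\ge V^*-3\epsilon/4$.

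To form $\mathcal A$, pair each point of an $\epsilon/(4R)$-net of the unit ball of $\mathbb R^r$ with twice the first column of each element of $\mathcal N$. Keep the vectors whose length lies in $[\frac12,2]$. One of them is within $\epsilon/(4R)$ of $a'$. ∎

Under anti-concentration, the penalty is exact.

**Lemma B.2.** *Suppose Assumption 1 holds, $|a|\ge1/2$, and $V_R(a)\ge\theta+\epsilon$. Then $a_1\ne0$ and $V(a)=V_R(a)$.*

*Proof.* Let $w$ attain $V_R(a)$, and put $\Delta=|\mathbb E\,w\rho_a\bar X|$. Then $\mathbb Ew\ge\theta+\epsilon$ and $\Delta\le1/R$.

Let $e$ be the OLS residual divided by $\sigma$. Write $\rho_a=ce+\langle b,\bar X\rangle$, so that $c^2+|b|^2\ge1/4$. By Assumption 1,
$$\epsilon\delta^2|b|^2\le\mathbb E\,w\langle b,\bar X\rangle^2=\mathbb E\,w(\rho_a-ce)\langle b,\bar X\rangle\le(1/R+|c|)\,|b| .$$
If $|c|<\epsilon\delta^2/8$, this gives $|b|\le1/6$, a contradiction. So $|c|\ge\epsilon\delta^2/8$, and in particular $a_1\ne0$. Both parts of Assumption 1 now give
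$$\mathbb E\,w|\rho_a\langle u,\bar X\rangle|\ge\epsilon\delta^2|c||u|\ge3|u|/R\qquad\text{for all }u .$$

By linear programming duality,
$$V(a)\ge\max\{\mathbb Ew':0\le w'\le w,\ \mathbb E\,w'\rho_a\bar X=0\}=\inf_u\ \mathbb E\,w\big(1+\rho_a\langle u,\bar X\rangle\big)_+ .$$
If $|u|\le R$, the last expectation is at least $\mathbb Ew-R\Delta=V_R(a)$. If $|u|>R$, it is at least
$$\mathbb E\,w\big(\rho_a\langle u,\bar X\rangle\big)_+\ge\tfrac12\big(3|u|/R-\Delta|u|\big)\ge1\ge V_R(a).\qquad∎$$

**The algorithm.** Compute $\mathcal A$ and return
$$S_-=n\Big(1-\epsilon-\max_{a\in\mathcal A}V_R(a)\Big),\qquad S_+=n\Big(1-\max_{a\in\mathcal A,\ a_1\ne0}V(a)\Big),$$
along with the weights attaining $S_+$. An empty maximum is $0$.

Part 1 follows from (1) and Lemma B.1. For part 2, if $\max_{\mathcal A}V_R\ge\theta+\epsilon$, then Lemma B.2 gives $S_-=S_+-\epsilon n$. Otherwise $S_-\ge(1-\theta-2\epsilon)n$. ∎

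**Remark B.3 (instrumental variables).** In the IV version of stability [MR22], $\bar X$ in (1) becomes an orthonormal basis for the instruments. Suppose these consist of the controls and a constant number of other variables. Lemma B.1 is unchanged.

Assume that unit-norm linear forms in the instruments, and in $(\bar y,U)$, fall below $\delta$ in absolute value with probability at most $\theta_1$ and $\theta_2$ respectively. Then the bound $\mathbb E\,w|\rho_a\langle u,\bar X\rangle|\ge3|u|/R$ is immediate, so $V(a)=V_R(a)$. If $a_1$ were $0$, feasible weights would have $\mathbb E\,w\rho_a^2=0$, forcing $V(a)\le\theta_2$. So Lemma B.2 and Theorem 1.2 carry over.

## Appendix C. Proof of Theorem 1.3

Let $\alpha^*=\mathrm{Stability}(X,y)/n$, and let $\alpha_0=\alpha_0(\epsilon,\delta,K)$ be a small constant. We run two procedures and return the better nullifying vector.

**Large stability.** Run Theorem 1.2 with accuracy $\epsilon\alpha_0/2$. Since $S_-\le\alpha^*n\le(1-\theta-\epsilon)n$, the minimum in part 2 of that theorem must equal $S_+$. Hence $S_+\le(\alpha^*+\epsilon\alpha_0)n$, which suffices if $\alpha^*\ge\alpha_0$.

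**Small stability.** For $\alpha^*<\alpha_0$, we show that a single sort of the samples is accurate, in the spirit of [BGM20]. The residual of $y/\sigma$ on $U$ is $Y=e+\tau\bar t$, with $e$ as in Lemma B.2. By negating $y$ we may assume $\tau\ge0$.

Let $z=1-w$ have mean $\alpha\le2\alpha_0$, and put $A=\mathbb E\,zUU^T$. By Hölder's inequality, $\|A\|_{\rm op}$ and $\mathbb E\,z\bar t^2$ are at most $K^2\alpha^{3/4}\le1/2$. Eliminating the controls from the normal equations shows that $w$ is nullifying exactly when $f(z)=0$, where
$$f(z)=\tau-\mathbb E\,z\bar tY-\big\langle\mathbb E\,z\bar tU,\ (I-A)^{-1}\mathbb E\,zYU\big\rangle .$$
By Cauchy–Schwarz, the last term has absolute value at most
$$2\|A\|_{\rm op}(\mathbb E\,z\bar t^2)^{1/2}\|Y\|_2\le2K^3\alpha^{9/8}\sqrt{1+\tau^2}.$$

By compactness, $f(z^*)=0$ for some $z^*$ of mean $\alpha^*$. Thus $\tau\le(K\alpha_0^{3/8}+2K^3\alpha_0^{9/8})\sqrt{1+\tau^2}$, which gives $\tau\le1$ for small $\alpha_0$. So
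$$|f(z)-\tau+\mathbb E\,z\bar tY|\le3K^3\alpha^{9/8}. \tag{6}$$

Put $c=\epsilon\delta^2/4$. Assumption 1 gives $|\bar tY|\ge\delta^2$ on at least a $1-\theta\ge\epsilon$ fraction of the samples. As $\mathbb E\bar tY\ge0$ and $\|\bar tY\|_{4/3}\le2K$,
$$2c\le\mathbb E(\bar tY)_+\le c+2K\Pr[\bar tY\ge c]^{1/4}.$$
Hence $\Pr[\bar tY\ge c]\ge(c/2K)^4\ge2\alpha_0$ for small $\alpha_0$.

Let $z^\alpha$ delete mass $\alpha$ in decreasing order of $\bar tY$, and put $\alpha=(1+\epsilon)\alpha^*$. Then $\mathbb E\,z^\alpha\bar tY\ge\mathbb E\,z^*\bar tY+c\epsilon\alpha^*$. Applying (6) twice,
$$f(z^\alpha)\le10K^3(\alpha^*)^{9/8}-c\epsilon\alpha^*\le0$$
for small $\alpha_0$. Since $f(0)\ge0$, this path has a zero of mass at most $(1+\epsilon)\alpha^*$.

The first zero is easy to compute. The path changes one weight at a time, and $f(z)\det(I-A)=\det\mathbb E[w(\bar t,U)(Y,U)^T]$ is affine in each weight. ∎

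## Appendix D. Proof of Theorem 1.4

In this appendix $\mathbb E$ denotes population expectations, and $|h|\le1$. Identities between generating functions are read coefficientwise.

### D.1 A sufficient condition

Call a tensor *flat* if it is a vector of length at most $1$, or if it has order at least $2$ and every flattening with both sides nonempty has norm at most $1$.

Call a random tensor $W$ *weakly bounded* if both of the following hold:

- $\mathbb E\langle W,F\rangle^2\le\|F\|_F^2$ for every fixed $F$;
- $\|\mathbb E\,W_I\otimes B\|_{\rm op}\le1$ for every $I$ and every random matrix $B$ with $\|B\|_{\rm op}\le1$, where $B$ may depend on $W$.

A fixed tensor of Frobenius norm at most $1$ is weakly bounded. So is $hW$ whenever $W$ is.

**Lemma D.1.** *Suppose that*
$$\mathbb E\,he^{\langle x,Z\rangle}=\mathbb E\Big[\sum_{l\ge0}\langle W_l,x^{\otimes l}\rangle\ \exp\sum_{j\ge1}\langle B_j,x^{\otimes j}\rangle\Big],$$
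*where each $W_l$ is weakly bounded and each $B_j$ is almost surely flat. Then $\|\mathbb E\,hZ^{\otimes j}\|_{\rm tame}\le j!\,11^j$ for all $j\ge1$.*

*Proof.* Expanding shows that $\mathbb E\,hZ^{\otimes j}/j!$ is the symmetrization of a nonnegative combination of tensors
$$S=\mathbb E\,W_l\otimes B_{j_1}\otimes\dots\otimes B_{j_t}.$$
The total weight is the coefficient of $s^j$ in $e^{s/(1-s)}/(1-s)$. Evaluating at $s=1/2$ bounds it by $2e\,2^j\le11^j$. It remains to check that $S$ is simple.

Choose a flattening of each flat factor with norm at most $1$. By weak boundedness, the resulting flattening of $S$ has norm at most $1$, however the slots of $W_l$ are placed. So those slots are light. A slot in a flat factor of order $1$, or of order at least $3$, can also be placed on either side while keeping that factor's norm at most $1$. So it is light too.

For a factor of order $2$, let $A$ be that factor and let $R$ be the product of the others, with all slots of $W_l$ among the columns. Viewing $W_l$ as a vector,
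$$\mathbb E R^TR\preceq\mathbb E[W_lW_l^T]\otimes I\preceq I.$$
So the two slots of $A$ form a light pair. ∎

### D.2 Poincaré distributions

Define symmetric tensors $\kappa_j$ and the Appell tensors $H_j(z)$ by
$$\Lambda(x)=\log\mathbb Ee^{\langle x,Z\rangle}=\sum_{j\ge1}\langle\kappa_j,x^{\otimes j}\rangle,\qquad e^{\langle x,z\rangle-\Lambda(x)}=\sum_{j\ge0}\langle H_j(z),x^{\otimes j}\rangle .$$

**Lemma D.2.** *If $Z$ is $1$-Poincaré, then $\mathbb E\langle H_j(Z),F\rangle^2\le\|F\|_F^2$ for all $j$ and $F$, and $\kappa_j$ is flat for $j\ge2$.*

*Proof.* We may take $F$ symmetric. For $j\ge1$, the generating function gives $\mathbb EH_j=0$ and $\partial_a\langle H_j,F\rangle=\langle H_{j-1},F(e_a,\cdot)\rangle$. The first claim follows from the Poincaré inequality by induction on $j$.

View each $H_j$ as a vector. The matrices $G_{ab}=\mathbb EH_aH_b^T$ then have norm at most $1$, and
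$$\Lambda(x+x')-\Lambda(x)-\Lambda(x')=\log\Big(1+\sum_{a,b\ge1}(x^{\otimes a})^TG_{ab}\,x'^{\otimes b}\Big).$$
Compare the parts of degree $a\ge1$ in $x$ and $b\ge1$ in $x'$. The left side gives $\binom{a+b}a$ times a flattening of $\kappa_{a+b}$. The right side gives a sum of
$$\sum_l\binom{a-1}{l-1}\binom{b-1}{l-1}=\binom{a+b-2}{a-1}\le\binom{a+b}{a}$$
Kronecker products of the matrices $G$, each with a coefficient in $[-1,1]$. The two sides agree after projecting rows and columns onto symmetric tensors. So the flattening has norm at most $1$. ∎

Let $Z$ be $K$-Poincaré with mean of length at most $K$. Apply Lemma D.1 to $Z/K$, with the fixed tensors $W_l=\mathbb E\,hH_l$ and $B_j=\kappa_j$. This gives $\|\mathbb E\,hZ^{\otimes j}\|_{\rm tame}\le j!(11K)^j$.

### D.3 Subgaussian distributions

Let $G$ be a standard Gaussian. We use Talagrand's comparison theorem [Ver18, Section 8.6]. It gives a universal $c_0\ge1$ such that every centered $s$-subgaussian vector $Z$ and every finite set $\mathcal T$ satisfy
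$$\mathbb E\max_{b\in\mathcal T}\langle b,Z\rangle\le c_0s\,\mathbb E\max_{b\in\mathcal T}\langle b,G\rangle.$$

**Lemma D.3.** *Let $Z$ be centered, finitely supported and $1/(2c_0)$-subgaussian. It can be coupled with $G$ so that, conditionally on $Z$, the vector $G$ has mean $Z$ and is $1$-Poincaré.*

*Proof.* Let $Z$ take the value $z_i$ with probability $p_i>0$. Consider
$$\Phi(a,b)=\mathbb E\log\sum_ie^{a_i+\langle b_i,G\rangle}-\sum_ip_i(a_i+\langle b_i,z_i\rangle).$$
Shifting all $a_i$, or all $b_i$, by a common amount leaves $\Phi$ unchanged. So we restrict to $\sum_ip_ia_i=0$ and $\sum_ip_ib_i=0$. Let $f(x)=\max_i(a_i+\langle b_i,x\rangle)$, which is then nonnegative.

Apply the comparison theorem to the concatenation of $N$ independent copies of $Z$. Let $\mathcal T$ consist of the sequences $(b_{i_1},\dots,b_{i_N})$ with $\sum_ka_{i_k}\ge-N^{2/3}$. The Gaussian maximum has mean at most $N\,\mathbb Ef(G)+N^{2/3}$. The indices of the sampled values meet the constraint with probability $1-o(1)$. So the other maximum has mean at least $N\sum_ip_i\langle b_i,z_i\rangle-o(N)$. Letting $N\to\infty$ gives
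$$\sum_ip_i\langle b_i,z_i\rangle\le\tfrac12\mathbb Ef(G),\qquad\text{and hence}\qquad\Phi(a,b)\ge\tfrac12\mathbb Ef(G).$$

The last expression is continuous, positively homogeneous in $(a,b)$, and positive away from $0$. So $\Phi$ attains its minimum. At the minimizer, the probabilities $\pi_i(x)\propto e^{a_i+\langle b_i,x\rangle}$ satisfy
$$\mathbb E\pi_i(G)=p_i,\qquad \mathbb E\pi_i(G)G=p_iz_i.$$

Given $G$, set $Z=z_i$ with probability $\pi_i(G)$. The conditional density of $G$ is proportional to $\pi_i(x)e^{-|x|^2/2}$ and has mean $z_i$. Since $\log\pi_i$ is concave, it is $1$-Poincaré by the Brascamp–Lieb inequality. ∎

**Lemma D.4.** *The Appell tensors $H_l(G)$ of the standard Gaussian are weakly bounded.*

*Proof.* The second moment bound is Lemma D.2. The Gaussian generating function at $x+x'$ is the product of its values at $x$ and at $x'$ with $e^{-\langle x,x'\rangle}$. So for $a+b=l$,
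$$\binom la(H_l)_{[a]}=\sum_{c=0}^{\min(a,b)}\frac{(-1)^c}{c!}\,\Pi_a\big(H_{a-c}H_{b-c}^T\otimes I^{\otimes c}\big)\Pi_b,$$
where $\Pi_a$ projects onto symmetric tensors. For a random $B$ of norm at most $1$, Cauchy–Schwarz gives
$$\|\mathbb E\,H_aH_b^T\otimes B\|_{\rm op}=\|\mathbb E\,(H_a\otimes I)B(H_b\otimes I)^T\|_{\rm op}\le1 .$$
Apply this to each of the $\min(a,b)+1\le\binom la$ terms. ∎

Take $Z$ as in Lemma D.3. Then $\mathbb E[e^{\langle x,G\rangle}\mid Z]=e^{\langle x,Z\rangle+\Lambda_Z(x)}$, where $\Lambda_Z$ starts at degree $2$ and has flat coefficients by Lemma D.2. For any $|\mu|\le1$, it follows that
$$\mathbb E\,h(Z)e^{\langle x,Z+\mu\rangle}=\mathbb E\Big[h(Z)\,e^{\langle x,G\rangle-|x|^2/2}\ \exp\big(\langle x,\mu\rangle+|x|^2/2-\Lambda_Z(x)\big)\Big].$$
The quadratic coefficient in the last exponent is $(I-\mathrm{Cov}(G\mid Z))/2$, which is flat. So Lemma D.1 applies with $W_l=h(Z)H_l(G)$.

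A general subgaussian vector is a limit, in every $L^j$, of its conditional expectations on finite partitions. By Jensen's inequality these have the same subgaussian parameter. Rescaling by $2c_0K$ and combining with Section D.2, every $K$-good distribution satisfies
$$\|\mathbb E\,hZ^{\otimes j}\|_{\rm tame}\le j!\,(22c_0K)^j. \tag{7}$$
By convexity, so does every mixture of them.

### D.4 Sampling

Write $\hat{\mathbb E}$ for the sample average. The convex set $\{\mathbb E\,hZ^{\otimes j}:|h|\le1\}$ has support function $F\mapsto\mathbb E|\langle F,Z^{\otimes j}\rangle|$, and likewise for $\hat{\mathbb E}$. Symmetrization and contraction give
$$\mathbb E\sup_{\|F\|_F\le1}\Big|\hat{\mathbb E}|\langle F,Z^{\otimes j}\rangle|-\mathbb E|\langle F,Z^{\otimes j}\rangle|\Big|\le4\sqrt{\mathbb E|Z|^{2j}/n}\le C(K,q)\sqrt{m^j/n}.$$

So for $n\ge C(K,q)m^q$, with probability $0.99$, two things hold. First, every empirical tensor $\hat{\mathbb E}\,hZ^{\otimes j}$ with $j\le q$ is within Frobenius distance $1$ of a tensor satisfying (7). Second, $\hat{\mathbb E}ZZ^T\succeq I/2$, by Chebyshev's inequality.

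Normalizing the sample applies a map of norm at most $\sqrt2$ to each slot. By Lemma 3.2, the resulting tame norms are at most $2^{j/2}(j!(22c_0K)^j+1)=j!\,O(K)^j$. ∎

## Appendix E. Proof of Theorem 1.5

### E.1 A gadget

Given points $(Z_i,y_i)$, let $p(s)=\sup_\lambda\Pr[|y-\langle\lambda,Z\rangle|\le s]$. Fix $0<\tau\le1/4$ and $N=\lceil1/\epsilon\rceil$. For each $i$ and each $\xi\in\{\pm1/N,\pm2/N,\dots,\pm1\}$, create a sample with treatment $y_i+\tau\xi$, controls $Z_i$ and response $y_i$.

**Lemma E.1.** *The new dataset satisfies $p(\tau^3)-3\tau\le V^*\le p(\sqrt\tau)+\tau$.*

*Proof.* A vector $w$ is nullifying exactly when some $\rho=y-\langle\lambda,Z\rangle$ has $\mathbb E\,w\rho Z=0$ and $\mathbb E\,w\rho(\rho+\tau\xi)=0$. The second equation implies $\mathbb E\,w\rho^2\le\tau^2$. So the weight on samples with $|\rho|>\sqrt\tau$ is at most $\tau$, which proves the upper bound.

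For the lower bound, choose a set $J$ of original points and a vector $\lambda$ to minimize $\mathbb E[1_J\rho^2+\tau^41_{J^c}]$. Then $\mathbb E1_J\rho Z=0$, and $|\rho|\le\tau^2$ on $J$. The minimum is at most $\tau^6+\tau^4(1-p(\tau^3))$, so $\Pr[J]\ge p(\tau^3)-\tau^2$.

Let $w=1_J(1-s1_{\rho\xi>0})$. By the symmetry of $\xi$, we have $\mathbb E\,w\rho Z=0$ and
$$\mathbb E\,w\rho(\rho+\tau\xi)=(1-s/2)\,\mathbb E1_J\rho^2-\tfrac{s\tau}2\,\mathbb E|\xi|\ \mathbb E1_J|\rho| .$$
This is nonnegative at $s=0$. It is nonpositive at $s=4\tau$, since $\mathbb E|\xi|\ge1/2$. A root gives a nullifying $w$ with $\mathbb Ew\ge\Pr[J]-2\tau$. ∎

**Lemma E.2.** *Let $\delta,\delta'\le1$, and let a random vector $U$ be $(\epsilon,\delta)$-strongly anti-concentrated. Suppose that $|\xi|\le2$ and $\Pr[|\xi-x|<\delta'\mid U]\le\epsilon$ for all $x$. Then $(U,\xi)$ is $(\epsilon,\delta\delta'/6)$-strongly anti-concentrated.*

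*Proof.* Consider $g+c\xi$, with $g$ linear in $U$. The case $g=0$ is immediate, so let $\|g\|_2=1$. Then $\|g+c\xi\|_2\le1+2|c|$. Except with probability $\epsilon$, we have $|g+c\xi|\ge\delta/2$ if $|c|\le\delta/4$, and $|g+c\xi|\ge|c|\delta'$ otherwise. ∎

Taking $\delta'=1/(2N)$ shows that the gadget preserves strong anti-concentration, at the cost of a factor $O(1/\epsilon)$ in $\delta$.

Below we apply the gadget to polynomially large samples from explicit distributions. Slabs have VC dimension $O(m)$, so all slab probabilities, including $p(s)$, pass to the sample with any desired inverse-polynomial error. These distributions have polynomially bounded fourth moments and polynomially conditioned second moment matrices. So empirical norms of linear forms are within a factor of $2$ of their population values, and strong anti-concentration passes to the sample with constant-factor losses.

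### E.2 Anti-concentration alone

There is $c_1>0$ such that it is NP-hard to approximate the maximum cut fraction $\alpha$ of a $3$-regular graph within $c_1$ [BK99]. Given such a graph on $m$ vertices, draw a uniformly random oriented edge $(u,v)$ and standard Gaussians $G\in\mathbb R^m$ and $g\in\mathbb R$. For a small constant $\tau$, set
$$Z=e_u-e_v+\tau^4G/\sqrt m,\qquad y=1+\tau^4g .$$
The form $\langle\lambda,Z\rangle+cy$ has second moment at most $5(|\lambda|^2/m+c^2)$. It contains independent Gaussian noise of variance $\tau^8(|\lambda|^2/m+c^2)$. So strong anti-concentration holds with $\delta=\Omega(\epsilon\tau^4)$.

Taking $\lambda$ to be the indicator of one side of a maximum cut gives $p(\tau^3)\ge\alpha/2-2\tau^2$.

Conversely, fix $\lambda$, and put $s=\sqrt\tau$ and $p=\Pr[|y-\langle\lambda,Z\rangle|\le s]$. If the noise in this residual has standard deviation at least $\sqrt s$, then $p\le\sqrt s$. Otherwise, Chebyshev's inequality shows that at least a $p-\sqrt s$ fraction of oriented edges have $|\lambda_u-\lambda_v-1|\le2s^{1/4}$. Each edge has at most one such orientation.

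Color each vertex $v$ by the parity of $\lfloor\lambda_v+x\rfloor$, with $x$ uniform in $[0,1]$. This cuts each such edge with probability at least $1-2s^{1/4}$. Hence $p\le\alpha/2+O(\tau^{1/8})$.

By Lemma E.1, $V^*=\alpha/2\pm O(\tau^{1/8})$. All bounds survive rounding the sample to polynomial precision. This proves part 1 with $c=c_1/4$. ∎

### E.3 Gaussian controls

We use the hardness of continuous LWE with a short secret [DKR23, Section 2], in the following special case. Let $k=\lceil\sqrt m\rceil$ and $T=1/(c'\sqrt{k\log m})$, for a large constant $c'$. Let $Z\sim\mathcal N(0,I/2\pi)$. Under sub-exponential LWE, no polynomial-time algorithm can distinguish polynomially many samples $(Z,y')$ of these two kinds:

- *Null:* $y'$ is uniform on $[0,T)$ and independent of $Z$.
- *Planted:* $y'=\langle v,Z\rangle+g\bmod T$, for a hidden uniform unit vector $v$ and noise $g\sim\mathcal N(0,k^{-20}/2\pi)$.

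Let $L=\lceil1/T\rceil$. Set $y=y'+jT$, with $j$ uniform in $\{-L,\dots,L-1\}$, and put $\tau=(T/100)^2$.

In the null case, $y$ is independent of $Z$ and uniform on an interval of length at least $2$. So $p(\sqrt\tau)\le T/100$.

In the planted case, with probability at least $1/4$ we have both $|\langle v,Z\rangle+g|<1$ and $|g|\le\tau^3$. One value of $j$ then gives $y=\langle v,Z\rangle+g$. So $p(\tau^3)\ge T/16$.

By Lemma E.1, the values of $V^*$ in the two cases differ by at least $T/25$. An estimate within $3\epsilon n$ separates them when $\epsilon=T/200$.

In both cases $Z$ is Gaussian, $|y|\le2$, and the conditional density of $y$ given $Z$ is at most $\mathrm{poly}(m)$. Lemma E.2 therefore gives $(\epsilon,\delta)$-strong anti-concentration with $\delta=1/\mathrm{poly}(m)$. This proves part 2. ∎
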